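# Zeros of Parametric Recurrences and Finite-Precision Faithfulness in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying temporal properties of stochastic conditional independence in a dynamic Bayesian network (DBN) is Skolem-hard, whereas the structural problem, based on d-separation, is in PSPACE. We ask how often the two problems have different answers when the probabilities are written with finitely many bits. Statements about Lebesgue measure cannot settle this, since the rational inputs form a null set.

Our main result is an infinite-horizon Schwartz–Zippel theorem. Consider a simple linear recurrence sequence of polynomials over $\mathbb Q$ in any number of parameters, whose ratios of characteristic roots generate a group containing no constants except roots of unity. At a random point of any integer cube of side $N$, with probability $1-O(N^{-\kappa})$, no nonzero term of the sequence vanishes. Here $\kappa>0$ and the implied constant depend only on the sequence.

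We deduce that for each fixed binary DBN-template whose memory is carried by variables with self-edges, the stochastic and structural traces agree at all times for all but an $O(2^{-b/8})$ fraction of the $b$-bit parameters. For restricted templates on $m$ binary variables, a separate argument gives agreement with probability $1-\delta$ using $O(m(m+\log(1/\delta)))$ bits per parameter. The case of arbitrary templates remains open.

## 1 Introduction

A Bayesian network (BN) describes a distribution by a directed acyclic graph (DAG) and a conditional probability distribution (CPD) at each node. A dynamic Bayesian network (DBN) describes a process by repeating the same graph and the same CPDs at every time step. In both models, d-separation in the graph implies conditional independence (CI). The CPDs are called *faithful* when the converse holds too.

Aghamov et al. (2025) introduced model checking for the evolution of CI in DBNs, against linear temporal logic (LTL) and non-deterministic Büchi automata (NBAs). The structural problem, which refers to d-separation, is in PSPACE, and in P for the templates they call restricted. The stochastic problem, which refers to the actual distribution, is at least as hard as the Skolem problem of deciding whether a linear recurrence sequence (LRS) has a zero. One would therefore like to use the first problem as a substitute for the second. To justify this, they propose proving that the unfaithful parameters have measure zero.

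The input to a model checker, however, is rational. For a BN this causes no difficulty: there are finitely many polynomials to avoid, and the Schwartz–Zippel lemma applies. A DBN has infinitely many, of growing degree. With $b$-bit parameters, the union bound only reaches times of order $2^{b/2}$, and accidents can happen later.

**Example 1.1.** Consider a binary secret $S$ and a binary output $O$. For $b\ge3$, put
$$
\begin{aligned}
\Pr[S^0=1]&=\tfrac12, & \Pr[O^0=1\mid S^0]&=\tfrac34-\tfrac12S^0,\\
\Pr[S'=1\mid S]&=\tfrac14+\tfrac12S, & \Pr[O'=1\mid S,O]&=\tfrac14+\tfrac12O+2^{-b}S .
\end{aligned}
$$
The initial secret $S^0$ is d-connected to every output $O^t$. An induction gives
$$\Pr[O^t=1\mid S^0=1]-\Pr[O^t=1\mid S^0=0]=2^{-t}\left(2^{1-b}t-\tfrac12\right).$$
Thus $O^t$ is independent of $S^0$ at exactly one time, $t=2^{b-2}$.

For general recurrences, late zeros can exhaust the whole grid. The polynomials $u_n(\theta)=\theta-n$ form an LRS whose zeros have measure zero, yet every positive integer is one of them. Ruling out such behaviour requires an arithmetic argument, which we supply.

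### 1.1 Contributions

1. In Sec. 4, we prove a Schwartz–Zippel theorem for all terms of a parametric LRS at once. The sequence must be simple and constant-free, as defined in Sec. 2. Its order and number of parameters are arbitrary, and no dominant root is required. The probability that specialisation creates a new zero is $O(N^{-\kappa})$, uniformly in the position of the sampling cube.

2. In Sec. 5.1, we apply this to binary DBNs with a fixed *persistent* template and an arbitrary initial graph. This class includes factorial and coupled hidden Markov models. All but an $O(2^{-b/8})$ fraction of the $b$-bit parameters are faithful at all times, even for statements relating the initial slice to the current one.

3. In Sec. 5.2, we show that polynomially many random bits per parameter suffice for same-slice statements in binary *restricted* templates. With high probability, the polynomial-time structural algorithm then solves the Skolem-hard stochastic problem for every specification.

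### 1.2 Related Work

Meek (1995) showed that almost all real parameters of a discrete BN are faithful. See Boeken, Forré, and Mooij (2024) for other model classes. Sharing parameters can destroy this property in Gaussian models (Boege et al. 2024).

The closest number-theoretic work concerns one parameter. Amoroso, Masser, and Zannier (2017) prove that, in a constant-free family over a curve, the specialisations with new zeros have bounded height. Ostafe and Shparlinski (2020) apply this to the Skolem problem. On a curve, bounded height is stronger than our conclusion. With two or more parameters it fails, because a single hypersurface $u_n=0$ has algebraic points of unbounded height.

Sha (2015) treats almost all recurrences of a given order by means of dominant roots, and Ostafe, Pomerance, and Shparlinski (2025) count recurrences having a zero. Counts in such ambient families give no information about a prescribed subfamily, like the one defined by a template.

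Kravatskiy (2026) derives decidability of the Skolem problem from Vojta's conjecture. A draft of Jian and He (2026) announces an unconditional decision procedure without a practical running-time bound. We use neither work, and no bound on heights.

Several of our tools are borrowed. Sieving with primes $p$ for which $p-1$ is smooth goes back to Erdős (1935), and related modular arguments appear in Ostafe, Pomerance, and Shparlinski (2025). We count zeros by the method of Stepanov (1969), in the spirit of Garcia and Voloch (1988), Heath-Brown (1996), and Corvaja and Zannier (2013). We treat Fermat quotients as functions, following Buium (1995). The exceptional residue classes in Sec. 4.4 correspond to the twisted rational zeros of Bilu et al. (2024), and the $p$-adic isolation of zeros is used by Bilu et al. (2022). The new ingredient is Prop. 4.2, a local obstruction that works for every residue class of indices.

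## 2 Preliminaries

**Dynamic Bayesian networks.** All random variables are binary. A *DBN-template* consists of a set $\mathbf V$ of variables, an initial DAG on a copy $\mathbf V^0$, and an acyclic set of step edges from $\mathbf V\cup\mathbf V'$ to $\mathbf V'$. Its *unfolding* has slices $\mathbf V^0,\mathbf V^1,\dots$, with the step edges repeated between consecutive slices.

The *parameters* $\theta=(\theta_1,\dots,\theta_d)$ are the probabilities that an initial or primed variable equals $1$, given values of its parents. A point $a\in(0,1)^d$ defines a DBN. Its slices form a Markov chain, whose column-stochastic matrix $M$ has entries in $\mathbb Z[\theta]$ of degree at most $|\mathbf V|$.

A template is *restricted* if every initial edge $X^0\to Y^0$ has a corresponding step edge $X'\to Y'$ (Aghamov et al. 2025).

Let $\mathbf P$ be the set of variables $X$ with a self-edge $X\to X'$. We call the template *persistent* if $\mathbf P^1$ d-separates $\mathbf V^0$ from $\mathbf V^2$. This holds whenever every variable with a child in the next slice has a self-edge. It also holds in the running security example of Aghamov et al.

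**Active walks.** A walk in a DAG may repeat nodes and traverse edges in either direction. It is *active given* $\mathbf Z$ if its colliders lie in $\mathbf Z$ and the nodes at all other positions, including the ends, lie outside $\mathbf Z$. A d-connecting path yields an active walk: at each collider, follow a shortest directed path to $\mathbf Z$ and return. Sets that are d-separated given $\mathbf Z$ are conditionally independent given $\mathbf Z$ (Geiger, Verma, and Pearl 1990).

**Parametric recurrences.** A sequence $u_n\in\mathbb Q[\theta]$ is a *simple LRS* if
$$u_n=c_1\lambda_1^n+\dots+c_r\lambda_r^n\qquad\text{for all large }n,$$
where the $c_i$ and the $\lambda_i\neq0$ lie in a finite extension $E$ of $\mathbb Q(\theta)$. Adapting a term of Amoroso, Masser, and Zannier, we call it *constant-free* if the only algebraic numbers in the group generated by the $\lambda_i/\lambda_j$ are roots of unity. We write $F$ for the algebraic closure of $\mathbb Q$ in $E$, which is a number field.

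**Classical results.** By the Schwartz–Zippel lemma, a nonzero polynomial of degree $e$ vanishes on at most a fraction $e/N$ of a product of $N$-element sets (Schwartz 1980). We also use the following two results.

**Theorem 2.1** (Kolchin–Ostrowski; Kolchin 1968). *Let $\mathbb L\subseteq\mathbb K$ be differential fields of characteristic $0$ with derivation $D$ and the same constants. Let $y_1,\dots,y_s\in\mathbb K$ be algebraically dependent over $\mathbb L$.*

- *If $y_j\ne0$ and $Dy_j/y_j\in\mathbb L$ for all $j$, then $y^e=\prod_j y_j^{e_j}\in\mathbb L$ for some nonzero $e\in\mathbb Z^s$.*
- *If $Dy_j\in\mathbb L$ for all $j$, then a nontrivial linear combination of the $y_j$ with constant coefficients lies in $\mathbb L$.*

**Theorem 2.2** (Erdős 1935; Baker and Harman 1998). *For each number field $F$ there is $\gamma\in(0,1)$ such that $U^{1-o(1)}$ primes $p\le U$ split completely in $F$ and have no prime factor of $p-1$ exceeding $U^\gamma$. For $F=\mathbb Q$ one may take $\gamma=0.3$.*

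The second assertion is due to Baker and Harman. The first combines Chebotarev's theorem with Erdős's bound $O((1-\gamma)U/\log U)$, for $\gamma$ near $1$ and large $U$, on the number of primes that fail the condition on $p-1$. That bound follows by summing the upper-bound sieve estimate for prime pairs $(p',jp'+1)$ over $j\le U^{1-\gamma}$.

## 3 Faithfulness and Dependence Polynomials

We call a parameter vector *trace-faithful* if CI and d-separation coincide for all pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V^t$ and all $t$. The stochastic and structural traces are then equal, and so they satisfy the same LTL and NBA specifications.

For $w\ge0$, we call the vector *$w$-faithful* if the same holds, for all $t$, for pairwise disjoint subsets of
$$\mathbf V^0\cup\dots\cup\mathbf V^w\ \cup\ \mathbf V^t\cup\dots\cup\mathbf V^{t+w}.$$
This is a stronger property.

Write $[\mathbf A]$ for the product of the variables in $\mathbf A$. The *dependence polynomial* of nodes $X,Y$ given $\mathbf Z$ is
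$$u_{X,Y\mid\mathbf Z}=\mathbb E\big(XY[\mathbf Z]\big)\,\mathbb E\big([\mathbf Z]\big)-\mathbb E\big(X[\mathbf Z]\big)\,\mathbb E\big(Y[\mathbf Z]\big)\in\mathbb Z[\theta].$$

We first need to know that this polynomial is nonzero when $X$ and $Y$ are d-connected, despite the sharing of CPDs. We use a noisy AND gate, for which observing a common effect correlates its causes positively (cf. Wellman and Henrion 1993).

**Lemma 3.1.** *Equip a finite DAG with the CPDs $\Pr[W=1\mid\mathsf{pa}(W)]=(1+[\mathsf{pa}(W)])/3$. For arbitrary sets of nodes, put*
$$C(\mathbf A,\mathbf B\mid\mathbf Z)=\operatorname{Cov}\big([\mathbf A],[\mathbf B]\ \big|\ [\mathbf Z]=1\big).$$

1. *We have $C(\mathbf A,\mathbf B\mid\mathbf Z)\ge0$.*
2. *Suppose that $\mathbf U$ is closed under taking children and contains a walk from $\mathbf A$ to $\mathbf B$ that is active given $\mathbf Z$. If $|\mathbf U\cup\mathsf{pa}(\mathbf U)\cup\mathbf A\cup\mathbf B\cup\mathbf Z|\le r$, then $C(\mathbf A,\mathbf B\mid\mathbf Z)\ge\varepsilon(r)>0$, where $\varepsilon(r)$ depends only on $r$.*

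*Proof.* We may remove the elements of $\mathbf Z$ from $\mathbf A$ and $\mathbf B$. Let $W$ be a sink with parent set $\Pi$. We mark removal of $W$ from a set by a minus sign, and express $C=C(\mathbf A,\mathbf B\mid\mathbf Z)$ in the network without $W$.

(i) If $W\notin\mathbf A\cup\mathbf B\cup\mathbf Z$, then $C$ is unchanged.

(ii) If $W\in\mathbf A\setminus\mathbf B$, then
$$C=\tfrac13C(\mathbf A^-,\mathbf B\mid\mathbf Z)+\tfrac13C(\mathbf A^-\cup\Pi,\mathbf B\mid\mathbf Z).$$
The case $W\in\mathbf B\setminus\mathbf A$ is symmetric.

(iii) If $W\in\mathbf A\cap\mathbf B$, put $G=(1+[\Pi])/3$. Since $G-G^2=2/9$,
$$C=\operatorname{Cov}\big(G[\mathbf A^-],G[\mathbf B^-]\ \big|\ [\mathbf Z]=1\big)+\tfrac29\,\mathbb E\big([\mathbf A^-\cup\mathbf B^-]\ \big|\ [\mathbf Z]=1\big).$$
The first term is a positive combination of four quantities of the form $C(\cdot,\cdot\mid\mathbf Z)$.

(iv) If $W\in\mathbf Z$, put $\pi=\mathbb E([\Pi]\mid[\mathbf Z^-]=1)$. The conditional law is the mixture of the laws given $[\mathbf Z^-]=1$ and given $[\mathbf Z^-\cup\Pi]=1$, in the ratio $1:\pi$. The law of total covariance gives
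$$C=\frac{C(\mathbf A,\mathbf B\mid\mathbf Z^-)+\pi\, C(\mathbf A,\mathbf B\mid\mathbf Z^-\cup\Pi)}{1+\pi}+\frac{C(\mathbf A,\Pi\mid\mathbf Z^-)\,C(\Pi,\mathbf B\mid\mathbf Z^-)}{\pi(1+\pi)^2}.$$

Part 1 follows by induction on the number of nodes.

For part 2, we induct on $|\mathbf U|$ and choose the sink $W$ in $\mathbf U$. Each reduction preserves the size bound $r$. In case (i), the walk avoids $W$. In case (ii), $W$ can only be its first node, and deleting that node leaves an active walk from $\Pi$. In case (iii), we directly have $C\ge\frac29\,3^{-r}$.

In case (iv), a walk avoiding $W$ is active given $\mathbf Z^-$. Otherwise, its parts before the first and after the last visit to $W$ are active walks from $\mathbf A$ to $\Pi$ and from $\Pi$ to $\mathbf B$, given $\mathbf Z^-$.

Thus a lower bound $\varepsilon\le1$ for $|\mathbf U|-1$ gives the lower bound $\min(\varepsilon^2/4,\frac29\,3^{-r})$ for $|\mathbf U|$. There are at most $r$ steps. ∎

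These CPDs are the same in every slice $t\ge1$, so they define a parameter vector $a^*$ for any template. Taking $\mathbf U$ to be a whole finite unfolding gives the following.

**Proposition 3.2.** *If $\mathbf X$ and $\mathbf Y$ are d-connected given $\mathbf Z$, then $u_{X,Y\mid\mathbf Z}\neq0$ for the ends $X\in\mathbf X$, $Y\in\mathbf Y$ of an active walk. This polynomial vanishes at every parameter vector for which $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$.*

In particular, the unfaithful real parameters form a null set. For rational parameters, we must avoid all these polynomials simultaneously.

## 4 Zeros of Parametric Recurrences

An *$N$-cube with denominator $q$* is a set $q^{-1}(I_1\times\dots\times I_d)$, where each $I_i$ consists of $N$ consecutive integers. We require the positive integer $q$ to have at most $\log_2(2N)$ distinct prime factors. This allows every $q\le2N$ and every prime power.

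**Main result 4.1.** *Let $u_n\in\mathbb Q[\theta_1,\dots,\theta_d]$ be a simple constant-free LRS. There are $C,\kappa>0$, depending only on the sequence, such that a uniformly random point $a$ of any $N$-cube satisfies*
$$\Pr\big[\,\exists n\ge0:\ u_n\neq0\text{ and }u_n(a)=0\,\big]\le CN^{-\kappa}.$$
*If $F=\mathbb Q$, one may take $\kappa=1/8$.*

We first normalise the sequence. Let $\Gamma$ be the group generated by the $\lambda_i/\lambda_j$, and let $J$ be the order of its torsion subgroup. The $J$-th powers in $\Gamma$ form a free abelian group containing no algebraic number except $1$. Choose a basis $g_1,\dots,g_s$. If the group is trivial, take $s=1$ and $g_1=\theta_1$ instead.

We treat each residue class of indices modulo $J$ separately. We may then assume that, for large $n$,
$$u_n=\lambda^nf(g_1^n,\dots,g_s^n),\qquad \lambda\in E^\times,\quad f\in E[Y_1,\dots,Y_s].\tag{1}$$
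Here negative powers of the $g_j$ have been absorbed into $\lambda$. Any fixed finite set of indices contributes $O(1/N)$ by Schwartz–Zippel. So we may assume $f\ne0$ and consider only $n\ge n_0$, for a constant $n_0$ of our choice.

Let $p$ be a prime and $\rho$ a residue modulo $p-1$. A class in $(\mathbb Z/p^2)^d$ is *safe for $\rho$* if $u_n(a)\ne0$ for every $a\in\mathbb Z_p^d$ in that class and every $n\ge n_0$ with $n\equiv\rho\pmod{p-1}$.

**Proposition 4.2.** *There are $n_0$ and $\eta>0$ such that, for every sufficiently large prime $p$ splitting completely in $F$ and every $\rho$, at least a fraction $\eta$ of the classes are safe for $\rho$.*

We deduce the main result from this proposition in Sec. 4.1, and prove the proposition in Secs. 4.2–4.4.

### 4.1 The sieve

We choose many primes for which the numbers $p-1$ have a small common multiple. A union bound over residue classes then replaces the union bound over all indices.

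*Proof of Main result 4.1.* We may assume that $N$ is large. Take $\gamma$ from Thm. 2.2, fix $1<\Lambda<1/\gamma$, and put $U=(\log N)^\Lambda$. From the primes in that theorem, discard those below $\sqrt U$ and those dividing $q$. There remain $K=U^{1-o(1)}$ primes. The least common multiple $L$ of the numbers $p-1$ satisfies
$$L\le U^{U^\gamma}=N^{o(1)}.$$

Fix $\rho$ modulo $L$. Let $\chi_p$ indicate that $a\bmod p^2$ is safe for $\rho$, and let $\eta_p\ge\eta$ be the proportion of safe classes. If $u_n(a)=0$ for some $n\ge n_0$ congruent to $\rho$, then every $\chi_p$ is zero. Hence $S=\sum_p(\chi_p-\eta_p)\le-\eta K$.

Put $m=\lfloor\log N/(5\log U)\rfloor$ and expand $S^{2m}$ into $K^{2m}$ products. Each product is bounded by $1$ in absolute value. It depends only on $qa$ modulo an integer at most $U^{4m}\le N^{4/5}$. By the Chinese remainder theorem, its expectation is within $2dN^{-1/5}$ of its value for independent $\chi_p$ with means $\eta_p$.

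In the independent model, a product has mean zero unless each of its primes occurs at least twice. At most $\binom Km m^{2m}\le(eKm)^m$ products have this property. Markov's inequality now gives
$$\Pr[S\le-\eta K]\le\Big(\frac{em}{\eta^2K}\Big)^m+2d\,\eta^{-2m}N^{-1/5}\le N^{-(1-1/\Lambda)/5+o(1)}.$$
The last step uses $m/K=U^{1/\Lambda-1+o(1)}$ and $U^m=N^{1/5-o(1)}$.

Summing over the $L$ residues proves the result for any $\kappa<(1-1/\Lambda)/5$. If $F=\mathbb Q$, we can take $\Lambda=3$, and $2/15>1/8$. ∎

### 4.2 Fibre curves and Fermat quotients

**A generic direction.** It suffices to prove Prop. 4.2 after substituting $\theta=\theta'+xv$, where $x$ and the entries of $\theta',v$ are $2d+1$ new parameters. Indeed, this map on classes modulo $p^2$ has fibres of equal size and sends safe classes to safe classes. The field $E$ becomes $E(x,v)$, and $F$ is unchanged.

Put $D=\partial/\partial x$ and $\ell_j=Dg_j/g_j$. For integers $e_0,\dots,e_s$ we have
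$$\frac{e_0}x+\sum_je_j\ell_j=\frac{e_0}x+\sum_iv_i\,\frac{\partial g^e/\partial\theta_i}{g^e}.$$
This vanishes only if $e_0=0$ and $g^e$ is an algebraic number, which forces $e=0$. We rename the parameters $\theta=(x,z)$ and write $d$ for their new number. We have arranged that
$$1/x,\ \ell_1,\dots,\ell_s\ \text{ are linearly independent over }\mathbb Q.\tag{2}$$

**An integral model.** Write $E=\mathbb Q(\theta)(\xi)$, where $\xi$ has a monic minimal polynomial $h\in\mathbb Z[\theta][T]$ of degree $k$. Choose a nonzero $\Delta\in\mathbb Z[\theta]$ such that
$$R=\mathbb Z[\theta,1/\Delta][\xi]$$
contains the coefficients of $f$ and has $x,\lambda,g_1,\dots,g_s$ and $h_T(\xi)$ among its units. Then $D$ preserves $R$.

For a ring $A$, let $\mathcal X(A)$ be the set of homomorphisms $R\to A$, which we call *points*. By Hensel's lemma, a point $\bar P\in\mathcal X(\mathbb F_p)$ and a lift of its $\theta$-coordinates to $\mathbb Z_p$, or to $\mathbb Z/p^2$, determine a unique lift of $\bar P$. At most $k$ points lie over each element of $\mathbb F_p^d$.

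The minimal polynomial of $\xi$ over $F(\theta)$ is an absolutely irreducible factor of $h$. It stays absolutely irreducible modulo all but finitely many primes. The estimate of Lang and Weil (1954) therefore gives
$$|\mathcal X(\mathbb F_p)|\ge p^d/2\qquad\text{for large $p$ splitting completely in }F.\tag{3}$$

For $z\in\mathbb Z_p^{d-1}$, let $R_z$ be the $\mathbb Z_p$-algebra obtained by substituting $z$. If $R_z/p$ is nonzero, it is finite étale over $\mathbb F_p[x,1/\Delta]$. It thus defines at most $k$ disjoint smooth irreducible affine curves, which we call *fibre curves*. At each rational point $P$ of such a curve, $x-x(P)$ is a local parameter.

The *degree* of a function on a fibre curve is the degree of its pole divisor on the smooth projective model. We have $\deg x\le k$. Also $\deg\xi=O(1)$, because $\xi$ satisfies a monic equation whose coefficients are polynomials in $x$ of bounded degree. Hence each fixed element of $R$ has degree $O(1)$, uniformly in $p$ and the curve.

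**Lemma 4.3.** *For odd $p$ and each $z$, there are $\psi_1,\dots,\psi_s\in R_z/p$ with the following properties.*

1. *On each fibre curve, $\deg\psi_j=O(p)$.*
2. *We have $D\psi_j=(x\ell_j)^p/x-\ell_j$.*
3. *Let $P\in\mathcal X(\mathbb Z_p)$ lie over $(x_0+p\sigma,z)$, where $x_0^p=x_0$. Write $g_j(P)=\omega_j\exp(pl_j)$ with $\omega_j^{p-1}=1$ and $l_j\in\mathbb Z_p$. Then*
$$l_j\equiv\psi_j(\bar P)+\sigma\,\ell_j(\bar P)\pmod p.$$

*Proof.* For $G\in\mathbb Z_p[x,T]$, put $\delta G=(G(x^p,T^p)-G^p)/p$. This is a polynomial of degree at most $p\deg G$. Evaluating polynomials at $T=\xi$, set
$$\varphi(x)=x^p,\qquad\varphi(\xi)=\xi^p-p\,\delta h/h_T^p.$$
Taylor's formula gives
$$\varphi(G)\equiv G^p+p\big(\delta G-(G_T/h_T)^p\,\delta h\big)\pmod{p^2}.\tag{4}$$
In particular $\varphi(h)=0$ and $\varphi(\Delta)$ is a unit. So $\varphi$ is an endomorphism of $R_z/p^2$ lifting the $p$-th power map. Define $\psi_j$ by
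$$\varphi(g_j)=g_j^p(1+p\psi_j).\tag{5}$$
This construction turns products of units into sums. Each $g_j$ is a quotient of two fixed polynomials that are units of $R$, so (4) proves part 1.

The maps $D\varphi$ and $px^{p-1}\varphi D$ are derivations along $\varphi$ that agree on $x$. Since $h_T(\xi)$ is a unit, they also agree on $\xi$, and hence everywhere. The logarithmic derivative of (5) now reads $px^{p-1}\ell_j^p=p\ell_j+pD\psi_j$. This proves part 2.

For part 3, let $P_0$ be the lift of $\bar P$ with $\sigma=0$. Modulo $p^2$, the points $P_0\circ\varphi$ and $P_0$ have the same reduction and the same $\theta$-coordinates, so they coincide. Thus (5) gives $g_j(P_0)^{1-p}\equiv1+p\psi_j(\bar P)$ modulo $p^2$, which is the claim for $\sigma=0$.

By the same uniqueness, $P$ agrees modulo $p^2$ with the homomorphism $r\mapsto r(P_0)+p\sigma(Dr)(P_0)$. This gives the general case. ∎

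### 4.3 Counting zeros over finite fields

The functions $g_j^\rho$ and $\psi_j$ can have degree comparable to $p$, so counting zeros by degree gives nothing. We use their differential equations instead.

**Lemma 4.4.** *Let $Q\in R[Y_1,\dots,Y_s]$ be nonzero and let $\varepsilon>0$. There is $H$ such that, for every prime $p>H$, the function $Q(y_1,\dots,y_s)$ has at most $\varepsilon p^d$ zeros in $\mathcal X(\mathbb F_p)$ in each of the following cases.*

(a) *$y_j=g_j^\rho$, where $0\le\rho<p-1$ and $\alpha\rho\not\equiv\beta\pmod p$ for all integers $1\le\alpha\le H$ and $|\beta|\le H$.*

(b) *$y_j=\psi_j$, formed using any choice of one lift $z\in\mathbb Z_p^{d-1}$ of each element of $\mathbb F_p^{d-1}$.*

*Proof.* Otherwise there is a sequence of counterexamples with $H,p\to\infty$. We may assume that all are of type (a), or all of type (b).

*Step 1: Choosing curves.* There are at most $kp^{d-1}$ fibre curves, each with at most $kp$ rational points. Hence at least $\varepsilon p^{d-1}/(2k)$ of them contain at least $\varepsilon p/(2k)$ rational zeros of $Q(y)$.

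A fixed nonzero element of $R$ divides a nonzero polynomial in $\mathbb Z[\theta]$, as one sees by taking its norm. It therefore vanishes identically on only $O(p^{d-2})$ fibre curves. Since $R$ is countable, we can choose curves $C_p$ such that:

- $C_p$ contains at least $\varepsilon p/(2k)$ rational zeros of $Q(y)$;
- each nonzero element of $R$ is a nonzero function on $C_p$ for all large $p$ in the sequence.

Let $\mathbb K$ be a nonprincipal ultraproduct of the function fields of the $C_p$. It is a differential field of characteristic $0$ containing $R$. Let $\mathbb K_0$ be its field of constants, and put $\mathbb L=\mathbb K_0(x,\xi)$. Since $Dx=1$, the element $x$ is transcendental over $\mathbb K_0$. Thus $\mathbb L$ is a function field in one variable over $\mathbb K_0$. It contains $R$, and $D$ acts on it as $d/dx$.

*Step 2: The classes of $y_1,\dots,y_s$ in $\mathbb K$ are algebraically independent over $\mathbb L$.* By (2), no nontrivial monomial in $x,g_1,\dots,g_s$ is constant. Their divisors on $\mathbb L$ are therefore linearly independent over $\mathbb Q$, and hence over $\mathbb K_0$.

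In case (a), we have $Dy_j/y_j=\nu\ell_j$, where $\nu\in\mathbb K_0$ is the class of the exponents $\rho$. The hypothesis gives $\nu\notin\mathbb Q$. By Thm. 2.1, algebraic dependence would give $y^e=w\in\mathbb L$ for some $e\ne0$. Then $\nu\,dg^e/g^e=dw/w$. Taking residues at a zero of $g^e$ gives $\nu\operatorname{ord}(g^e)=\operatorname{ord}(w)$, contradicting $\nu\notin\mathbb Q$.

In case (b), we have $Dy_j=\nu_j/x-\ell_j$, where $\nu_j\in\mathbb K_0$ is the class of $(x\ell_j)^p$. Algebraic dependence would give $\sum_jb_jy_j=w\in\mathbb L$, with $b_j\in\mathbb K_0$ not all zero. Then
$$dw=\Big(\sum_jb_j\nu_j\Big)\frac{dx}x-\sum_jb_j\frac{dg_j}{g_j}.$$
All residues of $dw$ vanish, which contradicts the independence of the divisors.

*Step 3: An auxiliary function.* Fix a monomial order refining total degree. Let $Q_0Y^e$ be the leading term of $Q$, and put $c_1=|e|+1$. We will choose a large integer $B$, put
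$$m=\left\lfloor\frac{B^2}{4kc_1\,s!}\right\rfloor,$$
and then choose a large integer $A$. None of these depends on $p$. On $C_p$, consider
$$\Phi=\sum_{0\le i<A}\ \sum_{0\le i'<B}\ \sum_{c\in\mathbb N^s,\ |c|<B}t_{i,i',c}\;x^{i+pi'}y^c,\qquad t_{i,i',c}\in\mathbb F_p.$$
There are at least $AB^{s+1}/s!$ unknown coefficients.

For $r<m$ we have
$$D^r(x^{i+pi'}y^c)=x^{i+pi'}(D+i/x)^ry^c.$$
Expand the right side using the differential equations for the $y_j$, which do not increase the degree in $y$. After differentiating, replace $x^p$ by $x$ and $(x\ell_j)^p$ by $x\ell_j$. These replacements preserve values at rational points. Finally, take the remainder modulo $Q$, as a polynomial in $y$.

At every rational zero of $Q(y)$ where $Q_0\neq0$, the value of $D^r\Phi$ now equals that of a polynomial $\Psi_r(y)$ with the following properties.

- Its monomials have degree less than $B$ and are not divisible by $Y^e$. There are at most $c_1B^{s-1}$ such monomials.
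- Its coefficients depend linearly on the unknowns. They lie in the $\mathbb F_p$-span of the functions $x^iw$, where $0\le i<A+B$ and $w$ ranges over a finite subset of $R[1/Q_0]$. This subset is independent of $A$, $p$ and $\rho$.

The span lies in the Riemann–Roch space of an effective divisor of degree at most $kA+O_B(1)$. Since $C_p$ has a rational point, the dimension of that space is at most the degree plus one. For large $A$, it is at most $2kA$.

Requiring all coefficients of $\Psi_0,\dots,\Psi_{m-1}$ to vanish therefore imposes at most
$$2kc_1mAB^{s-1}\le\frac{AB^{s+1}}{2\,s!}$$
linear conditions. We choose a nonzero solution for each large $p$.

*Step 4: Comparing zeros and poles.* The sums $\sum_{i'}t_{i,i',c}\,x^{pi'}$ are killed by $D$, and they are not all zero. They define finitely many elements of $\mathbb K_0$, not all zero. By Step 2, the $x^iy^c$ are linearly independent over $\mathbb K_0$. Hence $\Phi\ne0$ for infinitely many $p$.

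Take such a $p>\max(A,m)$. The function $\Phi$ vanishes to order at least $m$ at every rational zero of $Q(y)$, apart from the $O(1)$ zeros of $Q_0$. Since $\deg y_j=O(p)$, we also have $\deg\Phi\le c_2Bp$, with $c_2$ independent of $A$ and $B$. Therefore
$$\frac{\varepsilon p}{2k}\le\frac{c_2Bp}{m}+O(1).$$
As $m$ grows like $B^2$, we may choose $B$ with $c_2B/m<\varepsilon/(4k)$. This gives a contradiction for large $p$. ∎

### 4.4 Safe classes

Some exceptional exponents in Lem. 4.4(a) are unavoidable. For instance, $x^n+(1-x)^n-1$ vanishes on all of $\mathbb F_p$ for every positive $n\equiv1\pmod{p-1}$. We handle such exponents by working modulo $p^2$.

*Proof of Prop. 4.2.* Apply Lem. 4.4 to $Q=f$ and $\varepsilon=1/4$ to obtain $H$. Take $n_0>2H$ large enough for (1) to hold. Let $0\le\rho<p-1$.

*Case 1: $\rho$ satisfies the condition in (a).* By (3), at least $p^d/4$ points of $\mathcal X(\mathbb F_p)$ satisfy $f(g^\rho)\neq0$. At every lift of such a point, (1) shows that $u_n$ is a $p$-adic unit for all $n\ge n_0$ congruent to $\rho$. So at least a fraction $1/(4k)$ of the classes are safe.

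*Case 2: the condition fails.* Then $\alpha\rho=\beta'+ip$ with $1\le\alpha\le H$, $|\beta'|\le H$ and $0\le i\le H$. Putting $\beta=\beta'+i$, we obtain
$$\alpha\rho\equiv\beta\pmod{p-1},\qquad|\beta|\le2H.$$
Define
$$\mathcal N(Y)=\prod_wf(w_1Y_1,\dots,w_sY_s),$$
where $w$ ranges over all tuples with $w_j^\alpha=g_j^\beta$. This is a nonzero polynomial over $R$. It is the norm from the free algebra obtained by adjoining these roots formally, so its formation commutes with evaluation at points.

Let $Q(T)$ be the nonzero homogeneous part of lowest degree in $\mathcal N(1+T_1,\dots,1+T_s)$, and let $\mu\ge0$ be its degree. Only finitely many pairs $(\alpha,\beta)$ occur. Hence, for large $p$, Lem. 4.4(b) applies with $\varepsilon=1/4$ to all the resulting polynomials $Q$.

Let $P\in\mathcal X(\mathbb Z_p)$, and write $g_j(P)=\omega_j\exp(pl_j)$ as in Lem. 4.3. We claim that
$$Q(P;l_1,\dots,l_s)\not\equiv0\pmod p\tag{6}$$
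implies $u_n(P)\neq0$ for all $n\ge n_0$ congruent to $\rho$.

Indeed, $\tau=n-\beta/\alpha$ is a nonzero element of $\mathbb Z_p$. The numbers $w_j=\omega_j^n\exp(pl_j\beta/\alpha)$ satisfy
$$w_j^\alpha=g_j(P)^\beta,\qquad g_j(P)^n=w_j\exp(p\tau l_j).$$
Since $\exp(p\tau l_j)-1\in p\tau(l_j+p\mathbb Z_p)$, we have
$$\mathcal N\big(P;\exp(p\tau l_1),\dots,\exp(p\tau l_s)\big)\in(p\tau)^\mu\big(Q(P;l)+p\mathbb Z_p\big).$$
By (6), this value is nonzero. One of its factors is $f(P;g(P)^n)$, which proves the claim.

Condition (6) depends only on $P$ modulo $p^2$. By Hensel lifting, it therefore makes the class of the $\theta$-coordinates of $P$ safe.

It remains to count these classes. Fix one lift $z$ of each element of $\mathbb F_p^{d-1}$. By (3) and Lem. 4.4(b), at least $p^d/(4k)$ elements of $\mathbb F_p^d$ lie under a point $\bar P$ with $Q(\psi)(\bar P)\ne0$. For such a point, Lem. 4.3 expresses the left side of (6) as a polynomial in $\sigma$ of degree at most $\mu$, which is nonzero at $\sigma=0$. So at least $p-\mu$ values of $\sigma\bmod p$ give safe classes.

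The set $(\mathbb Z/p^2)^{d-1}$ splits into $p^{d-1}$ disjoint systems of lifts. Altogether, at least $p^{2d-1}(p-\mu)/(4k)$ of the $p^{2d}$ classes are safe. For large $p$, both cases therefore allow $\eta=1/(8k)$. ∎

## 5 Stochastic Conditional Independence at Finite Precision

*Random $b$-bit parameters* are drawn independently and uniformly from $\{i/2^b:0<i<2^b\}$.

**Main result 5.1.**

1. *Fix a persistent binary template and $w\ge0$. Random $b$-bit parameters are $w$-faithful with probability at least $1-C\,2^{-b/8}$, where $C$ depends only on the template and $w$. The same bound holds for a random point of any $(2^b-1)$-cube contained in $(0,1)^d$.*
2. *There is an absolute constant $C_0$ with the following property. For every restricted template on $m$ binary variables and every $0<\delta<1$, random $b$-bit parameters are trace-faithful with probability at least $1-\delta$ whenever $b\ge C_0\,m(m+\log(1/\delta))$.*

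In part 1, an adversary may thus fix arbitrarily many leading bits of every parameter, provided that the last $b$ bits are random.

### 5.1 Persistent templates

**Lemma 5.2.** *For a persistent template, the nonzero eigenvalues of $M$ over an algebraic closure of $\mathbb Q(\theta)$ are simple. The group they generate contains no algebraic number except $1$. Moreover, $\mathbb Q$ is algebraically closed in the field $E$ that they generate over $\mathbb Q(\theta)$.*

*Proof.* For parameters in $(0,1)^d$, persistence gives
$$\Pr[\mathbf V^2\mid\mathbf V^0]=\sum_{\mathbf P^1}\Pr[\mathbf V^2\mid\mathbf P^1]\,\Pr[\mathbf P^1\mid\mathbf V^0].$$
Hence $M^2$ has rank at most $2^{|\mathbf P|}$ on an open set, and so over $\mathbb Q(\theta)$. Thus $M$ has at most $2^{|\mathbf P|}$ nonzero eigenvalues, counted with multiplicity.

Consider the linear subspace of parameters on which $\Pr[X'=1\mid\mathsf{pa}(X')]$ equals $a_XX$ for $X\in\mathbf P$, and equals $0$ for $X\notin\mathbf P$. On this subspace, $M^\top$ multiplies the function $[\mathbf S]$ by $a_{\mathbf S}=\prod_{X\in\mathbf S}a_X$ if $\mathbf S\subseteq\mathbf P$, and annihilates it otherwise. These functions form a basis.

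Choose a rational point $\theta^\circ$ of the subspace at which the $a_X$ are reciprocals of distinct primes. There the numbers $a_{\mathbf S}$ are $2^{|\mathbf P|}$ simple nonzero eigenvalues. By Hensel's lemma, they lift to eigenvalues
$$\lambda_{\mathbf S}\in\mathbb Q[[\theta-\theta^\circ]].$$
By the rank bound, these are all the nonzero eigenvalues, and they are simple. Uniqueness of the lift shows that $\lambda_{\mathbf S}$ restricts to the monomial $a_{\mathbf S}$ on the subspace.

The field $E$ embeds in a field of iterated Laurent series over $\mathbb Q$, in which $\mathbb Q$ is algebraically closed. Finally, a product of integer powers of the $\lambda_{\mathbf S}$ restricts to a Laurent monomial in the $a_X$ with coefficient $1$. If the product is constant, it equals $1$. ∎

*Proof of Main result 5.1, part 1.* Fix the positions of $X$, $Y$ and $\mathbf Z$ within the two windows. There are finitely many choices. For $t>w$, each expectation in $u_{X,Y\mid\mathbf Z}$ has the form $v_1^\top M^{t-w}v_2$, where $v_1,v_2$ are vectors of polynomials independent of $t$.

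By Lem. 5.2, for large $t$ the dependence polynomial is a fixed $E$-linear combination of the terms $(\lambda_{\mathbf S}\lambda_{\mathbf S'})^t$. These polynomials therefore form a simple constant-free LRS with $F=\mathbb Q$. By Main result 4.1, with probability $1-O(2^{-b/8})$, none of its nonzero terms vanishes.

Schwartz–Zippel handles the finitely many polynomials with $t\le w$. Prop. 3.2 now gives $w$-faithfulness. ∎

### 5.2 The special case of restricted templates

For restricted templates, every structural dependence survives in the stationary distribution for generic parameters. We can then replace the sieve by a mixing estimate.

*Proof of Main result 5.1, part 2.* Consider a triple $(X,Y,\mathbf Z)$ over $\mathbf V$ that is d-connected at some time $t_0$. There are at most $m^22^m$ such triples. Let $u_t$ be its dependence polynomial at time $t$, which has degree at most $2m(t+1)$.

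For parameters in $(0,1)^d$, the Markov chain tree theorem expresses the stationary probability of a state $s$ as $\tau_s/\tau$, where $\tau=\sum_s\tau_s$. Here $\tau_s$ is the total weight of the spanning trees directed towards $s$. It is an integer polynomial of degree at most $m2^m$, with values in $(0,1]$. Hence
$$u_\infty:=\lim_{t\to\infty}u_t=G/\tau^2,\qquad G\in\mathbb Z[\theta],\quad\deg G\le2m2^m.$$

We claim that $G\ne0$. Since the template is restricted, an active walk at time $t_0$ shifts to an active walk at every time $t\ge t_0$, contained in the last $t_0+1$ slices. Apply Lem. 3.1 to the unfolding up to time $t$, with these slices as $\mathbf U$. It gives
$$u_t(a^*)\ge9^{-m}\,\varepsilon\big((t_0+2)m\big)\qquad\text{for all }t\ge t_0.$$
Therefore $u_\infty(a^*)>0$, which proves the claim.

Put $\gamma=\delta/(8d)$, and note that $d\le2m4^m$. With probability at least $1-\delta/2$, all coordinates of the random vector $a$ lie in $[\gamma,1-\gamma]$. Every entry of $M(a)$ is then at least $\gamma^m$. The total variation distance to stationarity at time $t$ is thus at most $(1-\gamma^m)^t$, and
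$$|u_t(a)-u_\infty(a)|\le4\exp(-\gamma^mt).$$

If $G(a)\neq0$, clearing denominators gives $|u_\infty(a)|\ge2^{-2bm2^m}4^{-m}$. Consequently $u_t(a)\ne0$ for all $t>T:=5bm2^m\gamma^{-m}$.

By Schwartz–Zippel, the probability that, for some triple, $G$ or a nonzero $u_t$ with $t\le T$ vanishes at $a$ is at most
$$\frac{m^22^m\big(2m2^m+2m(T+1)^2\big)}{2^b-1}.$$
Since $\log T=\log b+O(m(m+\log(1/\delta)))$, this is at most $\delta/2$ when $C_0$ is large enough. Prop. 3.2 completes the proof. ∎

Combining Main result 5.1 with the structural algorithms of Aghamov et al. (2025) gives the following.

**Corollary 5.3.** *Under the hypotheses and with the probabilities of Main result 5.1, structural model checking returns the correct stochastic answer simultaneously for all LTL and NBA specifications over same-slice CI propositions. It runs in polynomial space in part 1 and in polynomial time in part 2.*

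The corollary concerns random inputs. It does not certify that a given input is faithful.

## 6 Discussion: Arbitrary Templates

The dependence on $b$ in Main result 5.1(1) is optimal up to the constant in the exponent. In the template of Ex. 1.1, the two rows of the CPD of $O^0$ coincide with probability $1/(2^b-1)$, and this makes $O^0$ independent of $S^0$. Our proof gives no explicit value for $C$, because Lem. 4.4 uses a compactness argument.

Simplicity cannot be dropped from Main result 4.1, as $u_n=\theta-n$ shows. We do not know whether constant-freeness can be dropped.

The argument of Sec. 5.1 applies, with some exponent $\kappa>0$, to any template whose generic matrix $M$ has no nontrivial Jordan block at a nonzero eigenvalue and whose nonzero eigenvalues generate a constant-free group. We have not proved that every template has these properties. Finite-precision faithfulness for arbitrary templates therefore remains open. So does the version for statements spread over arbitrarily many time windows.

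## 7 Conclusion

We proved that random rational specialisation preserves the entire zero set of a simple constant-free LRS, with a power-saving error bound and any number of parameters. For binary persistent and restricted DBNs, we showed that d-separation determines the whole stochastic trace for all but a small fraction of the inputs of sufficiently high precision. In these two classes, the Skolem-hardness of stochastic model checking is confined to that exceptional fraction.
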